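# Area growth of unbounded non-convex constraint hypersurfaces under the normal cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\subset R^n$ be the feasible set of one regular $C^3$ equality constraint. Assume the normal cone condition of the combined homotopy method: every normal line meets $X$ only once. Such a set is always unbounded. We prove that its area in any ball of radius $r$ centered on $X$ is comparable to $r^{n-1}$, with constants depending only on $n$. This extends the length bound for plane curves with increasing chords to hypersurfaces, with a non-explicit constant. By a theorem of Semmes, any two feasible points are then joined by a feasible curve of length comparable to their distance. We also show that for $n\ge3$ the set $X$ need not be a graph over any hyperplane.

**Keywords:** normal cone condition; unbounded non-convex sets; area growth; increasing chords

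## 1 Introduction

Let $n\ge2$, and let $f,v:R^n\to R$ be of class $C^3$. We are concerned with the program

$$\min f(x)\quad\text{s.t.}\quad v(x)=0. \tag{1}$$

We assume that $X=\{v=0\}$ is nonempty and that $\nabla v\ne0$ on $X$, and we put $\nu=\nabla v/|\nabla v|$. A point $x\in X$ is a Karush-Kuhn-Tucker (K-K-T) point when the residual

$$\operatorname{res}(x)=\min_{z\in R}|\nabla f(x)+z\nabla v(x)| \tag{2}$$

vanishes.

The combined homotopy interior point method [1, 2] reaches K-K-T points of non-convex programs under the normal cone condition, or under variants that replace the gradients by auxiliary mappings [3]. For (1), the normal cone condition reads

$$x+t\nu(x)\notin X\qquad\text{for all }x\in X,\ t\neq0. \tag{N}$$

No compact $X$ satisfies (N), because the normal line at a point farthest from $x_0\in X$ passes through $x_0$ (compare the circle in [4]). Problem (1) therefore belongs to the unbounded setting of Su, Li and Xu [5].

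These authors use an auxiliary field $\eta$. For (1), their assumptions $(A_3)$ and $(A_4)$ say that the line $x+R\eta(x)$ is transversal to $X$ and meets it only at $x$. This does not restrict the size of $X$, since every graph qualifies with a constant $\eta$. Their unboundedness assumption $(A_5)$ says that $(\zeta-x)^T\eta(x)\le0$ for all $\zeta,x\in X$. It forces $\eta$ to be normal, which gives (N), but it also places $X$ on the boundary of its convex hull. (Read literally, their $(A_2)$ excludes a normal $\eta$. We do not use it.)

We ask how much control remains when convexity is dropped and only (N) is kept. Can the area of $X$ in a ball of radius $r$ be much larger than $r^{n-1}$? Can two nearby feasible points be far apart along $X$?

Sets satisfying (N) are the 1-transnormal hypersurfaces of Robertson [6]. For $n=2$ they are curves with increasing chords. Larman and McMullen [7] bounded the ratio of arc to chord for such curves, and Rote [8] found the best constant, $2\pi/3$. Length bounds are also known for curves in $R^n$ [9, 10]. These arguments use the order of the points along the curve, and we know of no corresponding bound for surfaces.

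In this paper we answer both questions for problem (1) in every dimension. Theorem 2.1 bounds the area by $C_nr^{n-1}$, and Theorem 3.1 bounds the length of feasible curves. The bound cannot be obtained by writing $X$ as a graph, as Theorem 3.2 shows.

The proof starts from a minimal set of normal directions that permits unbounded area. At points where all these directions occur, we use the Loomis-Whitney inequality to obtain flatness. A flux estimate then sums the contributions of all scales. The compactness and stopping-time arguments are in the tradition of Federer [11] and of David and Semmes [12].

## 2 Main results

Put $d=n-1$ and $\sigma=\mathcal H^d$. Let $\mathcal X$ be the class of hypersurfaces $X$ as above, oriented by $\nu$, that satisfy (N). It is invariant under translations and dilations. Let $s$ denote the signed distance to $X$, positive where $v>0$. Then (N) says that $t\,s(x+t\nu(x))>0$ for $t\ne0$.

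Dyadic cubes are half-open. The side of a cube $Q$ is $\ell(Q)$, and $aQ$ is the concentric cube of side $a\ell(Q)$.

The Assouad dimension $\dim_AZ$ is the infimum of the $\alpha$ for which, with some $C$, every set $Z\cap B(p,R)$ can be covered by $C(R/r)^\alpha$ balls of any radius $r<R$. Besides Frostman's lemma, we use three known results.

* **(F1)** ([13]; [14, Section 5.1]) Let $Z\subset R^n$ be closed and nonempty. Some limit $Z'$ of translated and dilated copies of $Z$ has $\dim_HZ'=\dim_AZ'=\dim_AZ$. If, for some $c>0$, every ball $B(z,r)$ with $z\in Z$ contains a ball of radius $cr$ missing $Z$, then $\dim_AZ<n$.
* **(F2)** (Loomis-Whitney [15]) A finite set $A\subset\mathbb Z^n$ satisfies $|A|^{n-1}\le\prod_i|\pi_iA|$, where $\pi_i$ deletes the $i$th coordinate.
* **(F3)** (Whitney [16]) Suppose a measurable function on a bounded measurable subset of $R^d$ has finite approximate partial derivatives almost everywhere. Then it agrees with a $C^1$ function outside a set of arbitrarily small measure.

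The first lemma uses standard topological arguments.

**Lemma 2.1** *There is $c_0=c_0(n)\in(0,1/2)$ such that the following hold for $X\in\mathcal X$, $x\in X$ and $r>0$.*

(a) *The sets $X\cap B(x,r)$ and $X\cap\bar B(x,r)$ are contractible.*

(b) *There are $p^\pm\in\bar B(x,r/2)$ with $\pm s(p^\pm)\ge c_0r$.*

(c) *Some orthogonal projection of $X\cap B(x,r)$ contains a $d$-dimensional disc of radius $c_0r$.*

*Proof* (a) By (N), the proper function $|y-x|^2$ on $X$ has no critical point other than $x$. Its negative gradient flow preserves both sets and carries them in finite time into a small coordinate disc about $x$.

(b) Take $x=0$ and $r=1$. Suppose that $s<\varepsilon$ on $\bar B(0,1/2)$, where $\varepsilon<1/4$. Triangulate the manifold with boundary $\{v\ge0\}$ so that the simplices meeting $\bar B(0,1/4)$ have diameter less than $\varepsilon$.

We map these simplices into $X$. Use the identity on faces contained in $X$, send the other vertices to nearest points of $X$, and extend over the skeleta by (a). Points of the $j$-skeleton move by at most $a_j\varepsilon$, where $a_0=1$ and $a_j=2a_{j-1}+3$.

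Extending by the identity on $\{v\le0\}$ gives a continuous map $\bar B(0,1/4)\to\{v\le0\}$ that moves points by at most $a_n\varepsilon$. If $a_n\varepsilon<1/8$, its image contains $B(0,1/8)$ by Brouwer's theorem. This is impossible, because $\nabla v(0)\ne0$. The other sign is symmetric.

(c) Project along $p^+-p^-$. Every segment from $B(p^-,c_0r)$ to $B(p^+,c_0r)$ meets $X\cap B(x,r)$. $\square$

We say that a sequence $X_k\in\mathcal X$ *converges* if $s_k\to s$ locally uniformly and the sets $\{(x,\nu_k(x)):x\in X_k\}$ converge in the Kuratowski sense to a closed set $\mathcal N$. We put

$$Z=\{s=0\},\qquad N(z)=\{\theta:(z,\theta)\in\mathcal N\},$$

and call $Z$, together with $s$ and $\mathcal N$, a *limit*. Note that $|s|=\operatorname{dist}(\cdot,Z)$. Any sequence meeting a fixed bounded set has a convergent subsequence. By a diagonal argument, limits of translated and dilated limits are again limits.

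A vector $\theta$ is *free* at $z\in Z$ if $t\,s(z+t\theta)\ge0$ for all $t\in R$. For a vector $e$ and a compactly supported Lipschitz function $\varphi$, define the flux

$$F_e(\varphi)=-\int_{\{s>0\}}\partial_e\varphi\,dx. \tag{3}$$

For $X\in\mathcal X$ this equals $\int_X\varphi\,\nu\cdot e\,d\sigma$.

**Lemma 2.2** *Every limit has the following properties.*

(a) *Each $\theta\in N(z)$ is free at $z$.*

(b) *Lemma 2.1(b) holds for $Z$. Hence $\dim_AZ<n$, the set $Z$ is Lebesgue null, and any open set on which $s\ge0$, or on which $s\le0$, misses $Z$.*

(c) *If $z$ is a point of $Z$ nearest to $p\notin Z$, then $(p-z)/s(p)\in N(z)$. Hence $\nabla s\in\bigcup_zN(z)$ almost everywhere.*

(d) *Suppose that $\varphi_k\to\varphi$ uniformly, with uniformly bounded supports and Lipschitz constants. Then the fluxes of $\varphi_k$ along a sequence converging to $Z$ tend to $F_e(\varphi)$.*

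*Proof* Parts (a) and (b) follow by passing to the limit and using (F1). In (c), move $p$ toward $z$, so that $z$ becomes the unique nearest point. Nearest points $x_k\in X_k$ then tend to $z$, and $p-x_k=s_k(p)\nu_k(x_k)$. In (d), the indicators of $\{s_k>0\}$ converge in $L^1_{\rm loc}$ because $Z$ is null, and the gradients $\nabla\varphi_k$ converge weak-star in $L^\infty$. $\square$

For an open subset $O$ of the unit sphere, let

$$\Theta(O)=\sup\{r^{-d}\sigma(X\cap B(p,r)):\ X\in\mathcal X,\ \nu(X\cap B(p,2r))\subset O\}.$$

Call a compact subset $S$ of the sphere *bad* if $\Theta(O)=\infty$ for every open $O\supset S$. Our aim is to show that there are no bad sets.

By compactness, the intersection of a chain of bad sets is bad. So if there is a bad set, there is a minimal one. A bad set has at least two points. Indeed, if $|e|=1$ and $\nu\cdot e>1/2$ on $X\cap B(p,2r)$, then (3) with a cutoff function gives $\sigma(X\cap B(p,r))\le Cr^d$.

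In Lemmas 2.3-2.6, $S$ is a minimal bad set. An *$S$-limit* is a limit with $N(z)\subset S$ for all $z$. For such a limit we define the closed set

$$E=\{z\in Z:N(z)=S\}.$$

By Lemma 2.2(c), $s$ is nondecreasing along any vector $e$ with $e\cdot\theta\ge0$ for all $\theta\in S$. In particular, $s$ is constant along $S^\perp$.

Fix a basis $b_1,\dots,b_n$ of $R^n$ taken from $S\cup S^\perp$. In every $S$-limit, each $b_i$ is free at each point of $E$. In Lemmas 2.4 and 2.5, coordinates, dyadic cubes and the projections $\pi_i$ refer to this basis.

**Lemma 2.3** *In an $S$-limit, $\mathcal H^d$ is locally finite on $Z\setminus E$.*

*Proof* If $z\in Z\setminus E$, then $N(z)$ is a proper compact subset of $S$. It therefore has an open neighborhood $O$ with $\Theta(O)<\infty$. For some $r>0$ and all large $k$, we have $\nu_k(X_k\cap B(z,2r))\subset O$, so $\sigma(X_k\cap B(z,r))\le\Theta(O)r^d$. By Lemma 2.1(c), for small $\delta$ a $\delta$-separated subset of $Z\cap B(z,r/2)$ has at most $C\Theta(O)(r/\delta)^d$ points. $\square$

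**Lemma 2.4** *Let $Z$ be an $S$-limit and $\alpha=\dim_AZ$. Let $\beta\ge d$ satisfy $\beta>n(\alpha-1)/d$. If $G\subset E$ is compact and $\mathcal H^\beta(G)>0$, then $\beta=d$ and some $\pi_iG$ has positive Lebesgue measure.*

*Proof* Suppose the conclusion fails. By Frostman's lemma, $G$ carries a probability measure $\mu$ with $\mu(I)\le C\ell(I)^\beta$ for all cubes $I$.

Choose $\alpha'>\alpha$ and $\gamma>0$ with $n(\alpha'-1)/d\le\beta-2\gamma$. There is $C'$ such that, for every $L$, at most $C'2^{L\alpha'}$ of the $L$th generation subcubes of a dyadic cube meet $Z$. Fix $L$ with $(C')^{n/d}\le2^{L\gamma}$ and $L\gamma\ge3$.

Call a dyadic cube $I$ meeting $G$ *inner* if the following holds for each $i$. The row of equal cubes through $I$ in direction $b_i$ contains a cube meeting $G$ at least $2^L$ steps after $I$, and another at least $2^L$ steps before $I$.

In each row, at most $2^{L+1}$ cubes meeting $G$ fail this requirement. Let $n_i(\delta)$ be the number of rows of side $\delta$ and direction $b_i$ that meet $G$. The non-inner cubes of side $\delta$ then have total mass at most

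$$C2^L\delta^{\beta}\sum_in_i(\delta). \tag{4}$$

This tends to $0$ with $\delta$, because either $\beta>d$ or all the compact sets $\pi_iG$ are null.

Let $I$ be inner, fix $i$, and choose points $y^-,y^+\in G$ in the two cubes just described. We have $s\ge0$ on $y^-+R_+b_i$ and $s\le0$ on $y^+-R_+b_i$. So every cross-section of the row between these points meets $Z$. In particular, every cube of the row fewer than $2^L$ steps from $I$ meets $Z$.

Hence the inner $L$th generation subcubes of a given cube occupy at most $C'2^{L(\alpha'-1)}$ rows in each direction. By (F2), their number is at most

$$\big(C'2^{L(\alpha'-1)}\big)^{n/d}\le2^{L(\beta-\gamma)}. \tag{5}$$

For $y\in G$, let $I_j(y)$ be the dyadic cube of side $2^{-jL}$ containing $y$. Let $G_m$ be the set of $y$ for which at most $m/(nL)$ of $I_1(y),\dots,I_m(y)$ are non-inner. By (4) and Markov's inequality, $\mu(G_m)\to1$.

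On the other hand, there are at most $2^m$ patterns of inner and non-inner steps. An inner step allows at most $2^{L(\beta-\gamma)}$ choices by (5), and any other step allows at most $2^{nL}$. So $G_m$ meets at most $C2^{2m}2^{mL(\beta-\gamma)}$ cubes of side $2^{-mL}$. This gives $\mu(G_m)\le C2^{2m-mL\gamma}\to0$, a contradiction. $\square$

Put

$$S_0=\{\theta\in S:\theta\cdot\theta'\ge0\text{ for all }\theta'\in S\}.$$

**Lemma 2.5** *Every $S$-limit has $\dim_AZ\le d$. If $\mathcal H^d(E)>0$, then some blow-up of $Z$ has signed distance function $p\mapsto\theta\cdot p$ with $\theta\in S_0$.*

*Proof* Suppose that $\alpha=\dim_AZ>d$. By (F1), we may replace $Z$ by an $S$-limit whose Hausdorff and Assouad dimensions both equal $\alpha$. Since $\alpha<n$, there is $\beta$ with

$$\max\{d,\ n(\alpha-1)/d\}<\beta<\alpha.$$

Lemma 2.3 gives $\mathcal H^\beta(E)>0$, contrary to Lemma 2.4.

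Now let $\mathcal H^d(E)>0$. Since $d>n(d-1)/d$, Lemma 2.4 applies with $\alpha=\beta=d$. After relabeling, there is a compact $G\subset E$ such that $\pi_nG$ has positive measure. Write points as $(x,t)\in R^d\times R$, and let $g(x)=\min\{t:(x,t)\in G\}$. By Lusin's theorem, $g$ is continuous on a compact set $D\subset\pi_nG$ of positive measure. Let $D'$ be the set of density points of $D$.

For $x\in D'$, we claim that $g(x)$ is the only zero of $s(x,\cdot)$. Suppose that $(x,t)\in Z$ with $t<g(x)$. For small $r$, Lemma 2.2(b) gives a ball of radius $cr$ in $\{s>0\}$ within distance $r$ of $(x,t)$. Its projection misses $D$, because $g$ is continuous on $D$ and $s\le0$ below the graph of $g$. This is impossible at a density point. The case $t>g(x)$ is symmetric.

Thus $s(x,t)$ has the sign of $t-g(x)$ for $x\in D'$. Suppose that $i<n$, $\tau>0$ and $x,x+\tau b_i\in D'$. Since $b_i$ is free at $(x,g(x))$, we have $s(x+\tau b_i,g(x))\ge0$. Therefore $g(x+\tau b_i)\le g(x)$.

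So $g|_{D'}$ is monotone in each variable. By the theorems of Lebesgue and Fubini, it has finite approximate partial derivatives almost everywhere. By (F3), $E$ contains the graph of a $C^1$ function over a set of positive measure.

Blow up at a point of this graph lying over a density point of that set. We obtain an $S$-limit $\tilde Z$ whose set $\tilde E$ contains a hyperplane $H\ni0$. Some $b_i$ is transversal to $H$, and it is free at every point of $H$. Hence $\tilde s\ge0$ on one side of $H$ and $\tilde s\le0$ on the other.

Lemma 2.2(b) gives $\tilde Z=H$, so $\tilde s(p)=\theta\cdot p$ for a unit vector $\theta$. Lemma 2.2(c) gives $\theta\in S$. Every $\theta'\in S$ is free at $0$, so $\theta\cdot\theta'\ge0$. $\square$

Let $e=\sum_j2^{-j}\theta_j$, where $(\theta_j)$ is a dense sequence in $S_0$. If $S_0$ is empty, let $e=0$. Then

$$e\cdot\theta\ge0\quad(\theta\in S),\qquad e\cdot\theta>0\quad(\theta\in S_0). \tag{6}$$

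From now on $F=F_e$. In an $S$-limit, $s$ is nondecreasing along $e$, so $F$ is a nonnegative measure supported on $Z$.

**Lemma 2.6** *Let $Z$ be an $S$-limit.*

(a) *If $F=0$, then $\mathcal H^d(E)=0$.*

(b) *If $F\ne0$ and $G\subset E$ is closed with $F(Z\setminus G)=0$, then $G=Z$.*

*Proof* (a) The indicator of $\{s>0\}$ is invariant along $e$ up to null sets. By Lemma 2.2(b), the open sets $\{s>0\}$ and $\{s<0\}$ are then invariant, and so is $s$. If $\mathcal H^d(E)>0$, Lemma 2.5 gives $\theta\in S_0$ with $e\cdot\theta=0$, contrary to (6).

(b) Here $e\neq0$. Use orthogonal coordinates $(x,t)\in e^\perp\times R$, with $e$ pointing upward. Let $\Omega$ be the open set of $x$ for which $s(x,\cdot)$ takes both signs.

The function $s(x,\cdot)$ is nondecreasing and $Z$ is null. So this function has a single zero $g(x)$ for almost every $x\in\Omega$, and no zero for almost every $x\notin\Omega$. By (3),

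$$F(\varphi)=|e|\int_\Omega\varphi(x,g(x))\,dx.$$

Hence $\Omega\ne\emptyset$, and $(x,g(x))\in G$ for almost every $x\in\Omega$.

For $p\in\Omega\times R$, $\theta'\in S$ and $\tau\ge0$, we have

$$s(p)>0\ \Rightarrow\ s(p+\tau\theta')>0,\qquad s(p)<0\ \Rightarrow\ s(p-\tau\theta')<0. \tag{7}$$

Indeed, almost every such $p$ with $s(p)>0$ lies above a point $y\in G$, and then $s(p+\tau\theta')\ge s(y+\tau\theta')\ge0$. Continuity extends this to all such $p$, and Lemma 2.2(b) makes the inequality strict. The second implication is symmetric.

Let $p\notin Z$ satisfy $B(p,|s(p)|)\subset\Omega\times R$, and let $z\in Z$ be nearest to $p$. We claim that

$$\theta:=(p-z)/s(p)\in S_0. \tag{8}$$

By Lemma 2.2(c), $\theta\in S$. Suppose that $\theta\cdot\theta'<0$ for some $\theta'\in S$. If $s(p)>0$, then $z-\tau\theta'\in B(p,s(p))$ for small $\tau>0$, and (7) gives the contradiction $s(z)>0$. The case $s(p)<0$ is symmetric.

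By (6), (8) and the compactness of $S_0$, there is $c>0$ such that $\partial_ts\ge c$ almost everywhere near $Z\cap(\Omega\times R)$. So this part of $Z$ is the graph of a locally $(1/c)$-Lipschitz function $g$ on $\Omega$.

Suppose that $\Omega\ne e^\perp$. Choose an open disc $\Delta\subset\Omega$ with a boundary point $x^*\notin\Omega$. On $\Delta$ we have $|g|<T$ for some $T$. Thus $s(x^*,t)\ge0$ for $t\ge T$, and $s(x^*,t)\le0$ for $t\le-T$. Since $x^*\notin\Omega$, one of these two half-lines lies in $Z$.

A ball inscribed in $\Delta\times(T,\infty)$ or in $\Delta\times(-\infty,-T)$ then touches $Z$ with a horizontal normal. This contradicts (6) and (8). Therefore $Z$ is the graph of a continuous function on $e^\perp$. The closed set $G$ is dense in this graph, so $G=Z$. $\square$

**Theorem 2.1** *For each $n\ge2$ there are constants $c_n,C_n>0$ with the following property. Let $v:R^n\to R$ be $C^3$ with $\nabla v\ne0$ on $X=\{v=0\}$, and let (N) hold. Then*

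$$c_nr^{n-1}\le\sigma(X\cap B(x,r))\le C_nr^{n-1}\qquad\text{for all }x\in X,\ r>0.$$

*Proof* The lower bound follows from Lemma 2.1(c). Suppose the upper bound fails. Then the whole sphere is bad. Fix a minimal bad set $S$, and define $e$ and $F$ as above.

**Step 1. A sequence of counterexamples.** For each large $k$, choose a finite $1/k$-net $T_k\subset S$. For $\theta\in T_k$, let $U_\theta$ be the open $1/k$-neighborhood of $\theta$ in the sphere. By minimality, $S\setminus U_\theta$ has an open neighborhood $O_\theta$ with $\Theta(O_\theta)<\infty$. Put $M_k=\max_{\theta\in T_k}\Theta(O_\theta)$ and

$$V_k=\{\theta':\operatorname{dist}(\theta',S)<1/k\}\cap\bigcap_{\theta\in T_k}(O_\theta\cup U_\theta).$$

This is an open neighborhood of $S$. So there is $X_k\in\mathcal X$ with $\nu_k(X_k\cap B(0,2))\subset V_k$ and with $\sigma(X_k\cap B(0,1))$ as large as we wish. Write $F_k$ for its flux in direction $e$, and define

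$$\rho_k(p)=\min\Big\{1,\ \max_{\theta\in T_k}\operatorname{dist}\big(p,\{x\in X_k:\nu_k(x)\in U_\theta\}\big)\Big\}.$$

This function is 1-Lipschitz, and it is positive once $4/k<\operatorname{diam}S$.

The maximal dyadic cubes $W$ with $10\operatorname{diam}W\le\inf_W\rho_k$ form a locally finite partition of $R^n$. We call them Whitney cubes. On $3W$ we have $9\operatorname{diam}W\le\rho_k\le23\operatorname{diam}W$, so the cubes $3W$ have bounded overlap. There is a partition of unity $(\varphi_W)$, with $\varphi_W\ge0$ supported in $2W$ and $\operatorname{Lip}\varphi_W\le C/\ell(W)$.

Let $\mathcal W_k$ consist of the Whitney cubes for which $2W$ meets $X_k$, and put

$$m_k(Q)=\sum_{W\in\mathcal W_k,\ W\subset Q}\ell(W)^d.$$

Suppose that $2W$ meets $B(0,1)$, and let $p$ be the center of $W$. The ball $B(p,4\operatorname{diam}W)$ lies in $B(0,2)$. For some $\theta\in T_k$, the normals in this ball avoid $U_\theta$, and so they lie in $O_\theta$. Hence

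$$\sigma(X_k\cap2W)\le CM_k\ell(W)^d. \tag{9}$$

Call a dyadic cube $Q\subset B(0,2)$ *admissible* if its distance from $\partial B(0,2)$ is at least $k\ell(Q)$, and *deep* if this distance is at least $k\ell(Q)/2$. Let

$$K_k=\max\{m_k(Q)/\ell(Q)^d:Q\text{ admissible}\}.$$

The maximum exists because only finitely many of these ratios are nonzero.

Cover $B(0,3/2)$ by admissible cubes of a single size depending on $k$. Then (9) gives $\sigma(X_k\cap B(0,1))\le C(k)M_k(1+K_k)$. We can therefore choose $X_k$ so that $K_k\ge k$. We shall obtain a contradiction by bounding $K_k$. Below, $k$ is large, and constants may depend on the chosen sequence but not on $k$.

**Step 2. Three compactness estimates.** A dyadic cube $Q$ is *active* if it contains a point $x\in X_k$ with $\rho_k(x)\le\ell(Q)$. The parent of an active cube is active.

Consider a sequence of deep cubes $Q$, with indices $k\to\infty$, each active or in $\mathcal W_k$. Rescale so that $Q=[0,1)^n$. Along a subsequence, the hypersurfaces converge to a limit $Z$, and $\rho_k/\ell(Q)$ converges locally uniformly to a function $\rho$. We call this a *zoom*. Since the cubes are deep, $Z$ is an $S$-limit. By the definition of $\rho_k$, the closed set $G=\{\rho=0\}$ lies in $E$.

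*Claim 1. There are $\varepsilon_k\to0$ such that $F_k(\varphi)\ge-\varepsilon_k\ell(W)^d$ whenever $W\in\mathcal W_k$ is deep, $\varphi\ge0$ is supported in $2W$, and $\operatorname{Lip}\varphi\le1/\ell(W)$.*

Otherwise, a zoom, the Arzelà-Ascoli theorem and Lemma 2.2(d) would give an $S$-limit and a function $\varphi\ge0$ with $F(\varphi)<0$.

By Lemma 2.1(c), we can fix $\kappa\in(0,1/2]$ with the following property. If $X\in\mathcal X$ meets a cube $Q$, then $X\cap3Q$ cannot be covered by cubes $I$ with $\sum\ell(I)^d\le\kappa\ell(Q)^d$. Call an active cube $Q$ *$L$-sparse* if the set

$$\{x\in X_k\cap3Q:\rho_k(x)\le2^{-L}\ell(Q)\}$$

can be covered by dyadic cubes $I$ with $\ell(I)\ge2^{-L}\ell(Q)$ and $\sum\ell(I)^d\le\kappa\ell(Q)^d$.

*Claim 2. There is $L\ge1$ such that, in every zoom of active cubes whose limit has $F=0$, all but finitely many cubes are $L$-sparse.*

Suppose not. The condition $F=0$ is preserved under limits. A diagonal argument then gives a zoom with $F=0$ whose $j$th cube is not $L_j$-sparse, where $L_j\to\infty$.

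By Lemma 2.6(a), the compact set $G\cap[-1,2]^n$ is $\mathcal H^d$-null. It therefore lies in the interior of a finite union of dyadic cubes with $\sum\ell(I)^d\le\kappa$. On the rest of $[-1,2]^n$, the function $\rho$ has a positive lower bound. So the $j$th cube is $L_j$-sparse for large $j$, a contradiction.

Fix this $L$, and say *sparse* for $L$-sparse. Call an active cube $Q$ *exposed* if some $x\in X_k\cap3Q$ has $\rho_k(x)\ge2^{-L-1}\ell(Q)$. By the choice of $\kappa$, every sparse cube is exposed, and so is its parent.

*Claim 3. There is $R\ge1$ such that, for $k\ge R$, every deep exposed cube $Q$ that is not sparse admits $W\in\mathcal W_k$ with*

$$W\subset RQ,\qquad\ell(W)\ge\ell(Q)/R,\qquad F_k(\varphi_W)\ge\ell(Q)^d/R.$$

Otherwise, take a zoom of counterexamples with $R\to\infty$. We have $G\ne Z$ because the cubes are exposed, and $F\ne0$ by Claim 2. Lemma 2.6(b) gives a closed ball of positive $F$-measure on which $\rho>0$.

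For large indices, boundedly many rescaled cubes $2W$ meet this ball, and their sizes are bounded above and below. Along a subsequence, their functions $\varphi_W$ converge to nonnegative functions whose sum is $1$ on the ball. One of these functions has positive flux. By Lemma 2.2(d), the corresponding cubes $W$ eventually satisfy the claim, a contradiction.

**Step 3. Counting cubes.** Let $Q^*$ attain $K_k$, and put $\ell_*=\ell(Q^*)$. Call the $3^n$ dyadic cubes of side $\ell_*$ that form $3Q^*$ the *top cubes*. Let $\mathcal E$ be the finite family of exposed cubes contained in top cubes, and let $\mathcal C\subset\mathcal E$ consist of those that are not sparse. All these cubes are deep. For a family $\mathcal A$ of cubes, write $w(\mathcal A)=\sum_{Q\in\mathcal A}\ell(Q)^d$.

Let $W\in\mathcal W_k$ lie in $Q^*$, and pick $x\in X_k\cap2W$. The smallest dyadic cube containing $x$ with side at least $\rho_k(x)$ is exposed, and its side is comparable to $\ell(W)$. It belongs to $\mathcal E$ unless $\ell(W)\ge c\ell_*$. Each cube arises from boundedly many $W$. Thus

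$$K_k\ell_*^d=m_k(Q^*)\le C\big(\ell_*^d+w(\mathcal E)\big). \tag{10}$$

Call a member of $\mathcal E$ a *seed* if it is a top cube, a member of $\mathcal C$, or a child of a member of $\mathcal C$. The seeds have total weight at most $3^n\ell_*^d+3w(\mathcal C)$.

Fix one cover for each sparse cube, as in the definition. Mark all seeds. Whenever a sparse cube is marked, also mark the members of its cover that lie in it and belong to $\mathcal E$. Since $\kappa\le1/2$, the marked cubes have at most twice the weight of the seeds.

We show that every $Q\in\mathcal E$ is marked or lies fewer than $L$ generations below a marked cube. This is clear if $Q\in\mathcal C$. Otherwise, let $Q=Q_0\subset Q_1\subset\dots\subset Q_a$ be the longest chain of successive parents that are sparse members of $\mathcal E$. The parent of a sparse cube is exposed, so $Q_a$ is a seed. Let $Q_b$ be the smallest marked cube in the chain.

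If $b\ge L$, then $Q$ contains a point $x\in X_k$ with $\rho_k(x)\le2^{-L}\ell(Q_b)$. A member of the cover of $Q_b$ contains $x$. By its size, this member is one of $Q_{b-L},\dots,Q_{b-1}$, and it is marked. This contradicts the choice of $b$, so $b<L$.

A cube and its descendants of fewer than $L$ generations have at most $2^L$ times its weight. Hence

$$w(\mathcal E)\le C\big(\ell_*^d+w(\mathcal C)\big). \tag{11}$$

**Step 4. Summing the flux.** Put $R'=R+2$. In Claim 3, each $W$ serves boundedly many $Q$. Therefore

$$w(\mathcal C)\le C\sum_{W\subset R'Q^*}F_k(\varphi_W)^+. \tag{12}$$

Choose $0\le\chi\le1$ equal to $1$ on $2R'Q^*$, supported in $3R'Q^*$, with $\operatorname{Lip}\chi\le C/\ell_*$. The sum in (12) is at most

$$\sum_WF_k(\chi\varphi_W)^+=F_k(\chi)+\sum_WF_k(\chi\varphi_W)^-.$$

By (3), $|F_k(\chi)|\le C\ell_*^d$. Only boundedly many nonzero terms have $\ell(W)\ge\ell_*$, and (3) bounds each of them by $C\ell_*^d$.

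The other nonzero terms come from cubes $W\in\mathcal W_k$ contained in boundedly many dyadic cubes of side $\ell_*/2$, all within distance $C\ell_*$ of $Q^*$. For large $k$ these dyadic cubes are admissible. So the cubes $W$ are deep and have total weight at most $CK_k\ell_*^d$. By Claim 1, their negative parts sum to at most $C\varepsilon_kK_k\ell_*^d$.

Together with (10)-(12), this gives $K_k\le C+C\varepsilon_kK_k$. Since $\varepsilon_k\to0$, it contradicts $K_k\ge k$. $\square$

## 3 Algorithmic analysis

A method that keeps $v(x)=0$, as the homotopy in [5] does, travels inside $X$. We first show that under (N) the feasible set forces no long detours, and that the K-K-T residual (2) controls the variation of the objective.

We use a theorem of Semmes [17, Appendix B]. Let a complete connected metric space be an orientable $d$-manifold, $d\ge2$. Assume that balls of radius $r$ have $\mathcal H^d$-measure comparable to $r^d$, and that each ball is contractible in a fixed multiple of itself. Then any two points are joined by a curve of length at most a constant times their distance, and a weak $(1,1)$-Poincaré inequality holds. The constants depend only on $d$ and on those in the hypotheses.

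**Theorem 3.1** *Under the assumptions of Theorem 2.1, there is $C=C(n)$ with the following properties.*

(a) *Any $x,y\in X$ are joined by a curve in $X$ of length at most $C|x-y|$.*

(b) *For every $C^1$ objective $f$, every $x\in X$ and every $r>0$,*

$$\int_{X\cap B(x,r)}|f-\bar f|\,d\sigma\le Cr\int_{X\cap B(x,Cr)}\operatorname{res}\,d\sigma,$$

*where $\bar f$ is the mean of $f$ over $X\cap B(x,r)$.*

*Proof* The residual is the length of the tangential gradient of $f$. For $n\ge3$, Lemma 2.1(a) and Theorem 2.1 verify the hypotheses of Semmes's theorem for $X$ with the Euclidean distance. For $n=2$, they show that $X\cap B(x,r)$ is an arc of length at most $C_2r$, and both assertions follow directly. $\square$

One might hope to eliminate the constraint by solving for one variable after a linear change of coordinates. Condition (N) does not guarantee this.

**Theorem 3.2** *For every $n\ge3$ there is a smooth $X\in\mathcal X$ on which no projection along a line is injective.*

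*Proof* It suffices to treat $n=3$ and take the product with $R^{n-3}$. On $R^2\times R$, put

$$v_0(x,h)=h+a\phi(x),\qquad\phi(x)=\frac{x_1^3-3x_1x_2^2}{1+|x|^2},$$

where $a\in(0,1)$ is so small that $a|\nabla\phi|\le1/2$. Any two values of $\nabla v_0$ have inner product at least $3/4$.

Let $w_1,w_2,w_3\in R^2$ be the unit vectors with arguments $0,\pm2\pi/3$. Then $\phi(uw_i)=u^3/(1+u^2)$. Put

$$p_i=(w_i,-a/2),\qquad g_i=\nabla v_0(p_i)=(aw_i,1),\qquad q_i=(w_i,-a/8).$$

We have $v_0(p_i)=0$ and $g_i\cdot q_i>0$. So any two vectors of the segment $J_i=[g_i,q_i]$ have positive inner product. Moreover,

$$\frac{\phi(uw_i)-\phi(w_i)}{u-1}=\frac{2u^2+u+1}{2u^2+2}\ge\frac14.$$

For $q'=(\beta w_i,\gamma)\in J_i$ and $t\ne0$, it follows that

$$v_0(p_i+tq')/t\ge\gamma+a\beta/4\ge a/8. \tag{13}$$

We now tilt the normal near each $p_i$, using a localized ridge of the kind familiar from convex integration. Let $0\le\chi\le1$ be smooth, supported in $B(0,1)$ and equal to $1$ near $0$. For small $\varepsilon>0$ and $\tau=\varepsilon^2$, define

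$$\psi_i(y)=\varepsilon\chi(y)\arctan\frac{(q_i-g_i)\cdot y}{\varepsilon},\qquad v(p)=v_0(p)+\sum_{i=1}^3\tau\,\psi_i\Big(\frac{p-p_i}{\tau}\Big).$$

Then $v(p_i)=0$, $\nabla v(p_i)=q_i$ and $|v-v_0|\le C\tau$. On $B(p_i,\varepsilon)$, the gradient $\nabla v$ is within $C\varepsilon$ of $J_i$. Outside the balls $B(p_i,\tau)$ we have $v=v_0$. In particular, $\nabla v$ never vanishes.

To check (N), let $v(p)=0$ and $q=\nabla v(p)$. Suppose first that $|p-p_i|>3\tau$ for all $i$. Then $v_0(p+tq)/t\ge3/4$ for $t\ne0$. If $p+tq\in B(p_i,\tau)$, the bound $|\nabla v_0|\le\sqrt5/2$ would give $|tq|\le5\tau/3$, and so $|p-p_i|<3\tau$. Hence $v=v_0$ on the whole line, and (N) holds at $p$.

Suppose next that $|p-p_i|\le3\tau$. While $p+tq\in B(p_i,\varepsilon)$, the function $t\mapsto v(p+tq)$ has positive derivative. Outside this ball we have $|t|\ge c\varepsilon$. For $q'\in J_i$ nearest to $q$, this gives

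$$|v(p+tq)-v_0(p_i+tq')|\le C(\tau+\varepsilon|t|)\le C'\varepsilon|t|.$$

For small $\varepsilon$, (13) shows that $v(p+tq)$ has the sign of $t$. Thus $X=\{v=0\}\in\mathcal X$.

The gradients at the feasible points $p_1,p_2,p_3,0$ are $q_1,q_2,q_3,(0,0,1)$, and they positively span $R^3$. So $\nu\cdot b$ takes both signs on $X$ for every $b\ne0$.

If projection along $b$ were injective on the connected surface $X$, invariance of domain would make $X$ a continuous graph over a connected open set. Then $v$ would have constant sign on the region above the graph, and $\nu\cdot b$ could not change sign. $\square$

## 4 Conclusions

For one regular equality constraint, the normal cone condition alone gives Euclidean area growth and short feasible curves, with constants depending only on the dimension. No convexity or additional hypothesis at infinity is needed, and for $n\ge3$ the feasible set need not be a graph.

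These results concern the feasible set. They do not bound the homotopy path, which also depends on the objective. The proof gives no numerical value for $C_n$. It uses both halves of each normal line and the fact that $X$ separates space, so it leaves open the corresponding bounds for several equality constraints and for inequality constraints.
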